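\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\tw}{\tilde{w}}
\allowdisplaybreaks

\begin{document}
\title{A corrected linear convergence theorem for the variable metric proximal stochastic recursive gradient algorithm, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
VM-mSRGBB is a mini-batch proximal stochastic recursive gradient method with a diagonal Barzilai-Borwein (BB) metric, due to Yu, Liu, Dai and Sun. Their main theorem states that, for strongly convex problems, each outer loop contracts the expected objective gap by an explicit factor $\rho_k<1$. We show that this statement is false: under its hypotheses the expected gap can grow by an arbitrarily large factor in one loop. We then prove linear convergence under the same hypotheses. The squared norm of the smallest subgradient contracts by the factor $\rho_k/2+1/7$, and hence the expected gap decays geometrically. The proof consists of two telescoping sums. It also yields the original inequality under one additional stepsize condition.
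\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} problem studied in this paper is
\begin{equation}\label{prob}
\min_{w\in\mathbb{R}^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where the $f_i$ are smooth convex losses and $R$ is a convex, possibly nonsmooth, regularizer. Lasso and regularized logistic regression are standard examples.

For strongly convex $P$, Xiao and Zhang \cite{xz} proved that each outer loop of Prox-SVRG contracts the expected objective gap. Their proof relies on a conditionally unbiased gradient estimator. The recursive estimator of SARAH, introduced by Nguyen et al.\ \cite{sarah}, is biased. For $R=0$ and a scalar stepsize, they proved a contraction of the squared gradient norm instead. This is the shortest argument we know in that case. Fareed and Lodhi \cite{fl} give a recent account of it, together with a one-dimensional example in which the inner loop stalls away from the solution. For $R\ne0$, Driggs et al.\ \cite{dls} controlled the bias and obtained a linear rate with a stepsize proportional to $1/\sqrt n$. Cai et al.\ \cite{cad} combined a recursive estimator with the Halpern iteration and bounded the residual, which for \eqref{prob} is the norm of a subgradient.

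Building on the BB stepsize \cite{bb} and its diagonal form \cite{park}, Yu et al.\ \cite{ylds} proposed VM-mSRGBB. Their main result, Theorem 3 of the arXiv text, asserts a contraction of the Prox-SVRG type for this method. Its proof sets to zero an expected inner product that does not vanish for a recursive estimator.

In this paper we show that the asserted inequality is false, so that it cannot be proved as printed. We prove a corrected theorem with all the hypotheses unchanged. It covers nonsmooth $R$, mini-batches, nonuniform sampling and a metric that changes between outer loops. The quantity that contracts is the squared norm of the smallest subgradient, which dominates the objective gap.

The proof has two steps. The first bounds the gradient error. It is a proximal form of \cite[Lemma 3]{sarah}, and it reproves on the way that the steps do not increase in mean square \cite[Theorem 1]{ylds}. The second step, which we have not seen in these works, subtracts the gradient error from $P$ as a linear term. Since the error is a martingale, the tilted objective decreases in expectation with no remainder, and the bias is estimated only once, at the end of the loop. The distance recursion, the auxiliary exact proximal step and the imported variance bound of \cite{ylds} are not needed. No result of \cite{ylds} is used.

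Section \ref{method} recalls the method, and Section \ref{analysis} contains the convergence proofs. The counterexample is given in Section \ref{counter}, and Section \ref{concl} concludes.

\section{The VM-mSRGBB method}\label{method}
For a symmetric positive definite matrix $A$, write $\|z\|_A^2=z^TAz$ and
\[
\mathrm{prox}_R^A(w)=\arg\min_y\Big\{R(y)+\frac12\|y-w\|_A^2\Big\}.
\]
The outer iterates $\tw^k$ of VM-mSRGBB are generated by Algorithm \ref{alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{VM-mSRGBB \cite{ylds}}\label{alg}
\textbf{Input:} $\tw^0\in\mathrm{dom}(R)$, $U_0=\eta I$, loop length $m$, batch size $b$, positive probabilities $Q=(q_1,\ldots,q_n)$\;
\For{$k=0,1,\ldots$}{
Set $w_0=w_1=\tw^k$ and $v_0=\nabla F(\tw^k)$, and draw $t_k$ uniformly from $\{1,\ldots,m\}$\;
\For{$t=1,\ldots,t_k$}{
Draw a batch $I_t$ of $b$ independent indices with law $Q$\;
$v_t=v_{t-1}+\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(w_{t-1})\big)/(nq_i)$\;
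$w_{t+1}=\mathrm{prox}_R^{U_k^{-1}}(w_t-U_kv_t)$\;
}
Set $\tw^{k+1}=w_{t_k+1}$ and compute $U_{k+1}$ by \eqref{bbrule}\;
}
\end{algorithm}

For $k\ge1$, let $s_k=\tw^k-\tw^{k-1}$ and $y_k=\nabla F(\tw^k)-\nabla F(\tw^{k-1})$. Given $\omega>0$, the $j$-th entry $u_k^j$ of the diagonal matrix $U_k$ is the projection of
\begin{equation}\label{bbrule}
\frac{s_k^jy_k^j+\omega u_{k-1}^j}{(y_k^j)^2+\omega}
\quad\text{onto}\quad
[\alpha_k^2,\alpha_k^1]=\left[\frac{s_k^Ty_k}{m\|y_k\|_2^2},\ \frac{2\|s_k\|_2}{m\|y_k\|_2}\right].
\end{equation}
If $y_k=0$, we keep $U_k=U_{k-1}$. The convergence proofs apply to any symmetric positive definite $U_k$ determined before loop $k$ starts. We denote its extreme eigenvalues by $u_k^{\min}$ and $u_k^{\max}$, and write $\Ek$ for expectation conditional on the preceding outer loops.

\section{Convergence analysis}\label{analysis}
Two assumptions are in force throughout this section.

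\begin{ass}\label{a1}
The function $R$ is proper, lower semicontinuous and convex, and \eqref{prob} has a solution $w_*$.
\end{ass}

\begin{ass}\label{a2}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and has an $L_i$-Lipschitz gradient.
\end{ass}

By \cite[Theorem 2.1.5]{nest}, Assumption \ref{a2} gives\footnote{In \cite{ylds} the Lipschitz condition is worded on $\mathrm{dom}(R)$, while \eqref{coco} is quoted on $\mathbb{R}^d$. The weaker wording suffices here. Replace $f_i$ by $f_i\circ\Pi$, where $\Pi$ is the orthogonal projection onto the affine hull of $\mathrm{dom}(R)$. For given metrics this changes neither $P$ nor the iterates. A convex function with an $L_i$-Lipschitz gradient on an open convex set satisfies \eqref{coco} on that set \cite[Theorem 3.1]{pv}. Hence \eqref{coco} holds on the relative interior of $\mathrm{dom}(R)$, and by continuity on $\mathrm{dom}(R)$, which is all we use.}
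\begin{equation}\label{coco}
\|\nabla f_i(w)-\nabla f_i(w')\|_2^2\le L_i\big(\nabla f_i(w)-\nabla f_i(w')\big)^T(w-w').
\end{equation}
Let $L$ be the smallest Lipschitz constant of $\nabla F$, and put
\[
L_\Omega=\max_i\frac{L_i}{nq_i}\ge L,\qquad \theta_k=\frac{L_\Omega u_k^{\max}}{b}.
\]
We measure progress by the gap and the residual,
\[
\Delta(w)=P(w)-P(w_*),\qquad r(w)=\min\{\|\xi\|_2:\xi\in\partial P(w)\},
\]
with $r(w)=\infty$ if $\partial P(w)$ is empty.

Fix an outer loop $k$ and write $U=U_k$. Since $t_k$ is independent of the batches, we may run the inner loop up to $t=m+1$ and draw $t_k$ afterwards. Define
\[
\delta_t=\nabla F(w_t)-v_t,\qquad g_t=U^{-1}(w_t-w_{t+1}),\qquad p_{t+1}=g_t+v_{t+1}-v_t,
\]
so that $\delta_1=0$. Let $p_1$ be the shortest element of $\partial P(w_1)$. It is needed only for bounds in terms of $r(w_1)$, which are trivial if that set is empty.

The optimality condition of the proximal step is $g_t-v_t\in\partial R(w_{t+1})$. Therefore $p_t-v_t\in\partial R(w_t)$, that is,
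\begin{equation}\label{sub}
p_t+\delta_t\in\partial P(w_t).
\end{equation}
Monotonicity of $\partial R$ gives $(p_t-g_t)^TUg_t\ge0$, so by the Cauchy-Schwarz inequality
\begin{equation}\label{mono}
\|g_t\|_U\le\|p_t\|_U.
\end{equation}
We bound the two terms of \eqref{sub} separately, through
\[
V=\max_{1\le t\le m+1}\Ek\|\delta_t\|_2^2,\qquad S=\sum_{t=1}^m\Ek\|p_{t+1}\|_U^2.
\]
This is enough, because \eqref{sub} at the uniform index $t_k+1$ and Minkowski's inequality yield
\begin{equation}\label{split}
\Ek\big[r(\tw^{k+1})^2\big]\le\bigg(\sqrt{\frac{S}{mu_k^{\min}}}+\sqrt V\bigg)^2.
\end{equation}
The first lemma bounds $V$.

\begin{lem}\label{lemV}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $0\prec U\preceq I/L_\Omega$. Let
$c_t=\Ek[(\nabla F(w_t)-\nabla F(w_{t+1}))^TUg_t]$. Then, for $1\le t\le m$,
\begin{equation}\label{key}
\Ek\|p_{t+1}\|_U^2\le\Ek\|g_t\|_U^2-c_t=\Ek[p_{t+1}^TUg_t].
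\end{equation}
Moreover,
\begin{equation}\label{var}
V\le\frac{L_\Omega}{b}\sum_{t=1}^mc_t\le\frac{L_\Omega}{b}\|g_1\|_U^2\le\theta_k\,r(w_1)^2.
\end{equation}
\end{lem}

\begin{IEEEproof}
Given $I_1,\ldots,I_t$, the vector $v_t-v_{t+1}$ is the average of $b$ independent copies of
\[
z=\frac{\nabla f_i(w_t)-\nabla f_i(w_{t+1})}{nq_i},\qquad i\sim Q,
\]
whose mean is $\nabla F(w_t)-\nabla F(w_{t+1})$. By \eqref{coco}, $\|z\|_2^2\le L_\Omega z^TUg_t$, and so $\Ek\|z\|_2^2\le L_\Omega c_t$. Consequently
\[
\Ek[(v_t-v_{t+1})^TUg_t]=c_t,\qquad
\Ek\|v_t-v_{t+1}\|_U^2\le u_k^{\max}\Ek\|z\|_2^2\le c_t.
\]
Expanding $p_{t+1}=g_t-(v_t-v_{t+1})$ now gives \eqref{key}.

The increment $\delta_{t+1}-\delta_t$ is the same average minus its conditional mean. Thus $\delta_t$ is a martingale and
\[
\Ek\|\delta_{t+1}\|_2^2\le\Ek\|\delta_t\|_2^2+L_\Omega c_t/b.
\]
As $\delta_1=0$ and $c_t\ge0$, this proves the first inequality of \eqref{var}. By \eqref{mono} and \eqref{key}, $c_t\le\Ek\|g_t\|_U^2-\Ek\|g_{t+1}\|_U^2$, and summing proves the second. The third follows from \eqref{mono} with $t=1$.
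\end{IEEEproof}

The second lemma bounds $S$ by means of the tilted objective
\[
\phi_t(w)=\Delta(w)-\delta_t^T(w-w_*).
\]

\begin{lem}\label{lemS}
Under the hypotheses of Lemma \ref{lemV},
\[
S\le\Delta(w_1)-\Ek[\phi_{m+1}(w_{m+1})].
\]
\end{lem}

\begin{IEEEproof}
By \eqref{sub}, $p_{t+1}$ is a subgradient of $\phi_{t+1}$ at $w_{t+1}$. Hence
\begin{align*}
\Ek[\phi_t(w_t)]=\Ek[\phi_{t+1}(w_t)]
&\ge\Ek[\phi_{t+1}(w_{t+1})]+\Ek[p_{t+1}^TUg_t]\\
&\ge\Ek[\phi_{t+1}(w_{t+1})]+\Ek\|p_{t+1}\|_U^2,
\end{align*}
where the equality holds because $\delta_{t+1}-\delta_t$ has mean zero given $I_1,\ldots,I_t$, and the last inequality is \eqref{key}. Sum over $t=1,\ldots,m$ and use $\phi_1=\Delta$.
\end{IEEEproof}

\subsection{Strongly convex functions}

\begin{ass}\label{a3}
The function $P$ is $\mu$-strongly convex for some $\mu>0$.
\end{ass}

We use this assumption only through its standard consequences
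\begin{equation}\label{sc}
\frac\mu2\|w-w_*\|_2^2\le\Delta(w)\le\frac{r(w)^2}{2\mu}.
\end{equation}
With $a_k=1/(m\mu u_k^{\min})$, the parameter conditions of \cite[Theorem 3]{ylds} read
\begin{equation}\label{hyp}
0\prec U_k\preceq\frac{I}{L_\Omega},\qquad 8\theta_k<1,\qquad
\rho_k:=\frac{a_k+4\theta_k/m}{1-8\theta_k}<1,
\end{equation}
and the conclusion asserted there is
\begin{equation}\label{claim}
\E[\Delta(\tw^{k+1})]\le\rho_k\,\E[\Delta(\tw^k)].
\end{equation}
Section \ref{counter} disproves \eqref{claim}. Our main theorem replaces it.

\begin{thm}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{hyp} hold. Then
\[
\Ek\big[r(\tw^{k+1})^2\big]\le\sigma_k\,r(\tw^k)^2,\qquad
\sigma_k:=\bigg(\sqrt{\frac{a_k(1+\theta_k)}2}+\sqrt{\theta_k}\bigg)^2\le\frac{\rho_k}2+\frac17.
\]
In particular, if \eqref{hyp} holds in every loop, with $\rho_k\le\rho$ for a constant $\rho\le1$, then
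\begin{equation}\label{rate}
\E\big[P(\tw^K)-P(w_*)\big]\le\Big(\frac\rho2+\frac17\Big)^K\frac{r(\tw^0)^2}{2\mu}.
\end{equation}
\end{thm}

\begin{IEEEproof}
The left half of \eqref{sc} gives $\phi_{m+1}(w)\ge-\|\delta_{m+1}\|_2^2/(2\mu)$ for every $w$. By Lemma \ref{lemS},
\begin{equation}\label{Sbound}
2\mu S\le2\mu\Delta(w_1)+V\le(1+\theta_k)\,r(w_1)^2,
\end{equation}
where the second inequality uses \eqref{sc} and \eqref{var}. Substituting \eqref{var} and \eqref{Sbound} into \eqref{split} gives the contraction with factor $\sigma_k$.

Since $a_k\le\rho_k(1-8\theta_k)$, we have $a_k(1+\theta_k)\le\rho_k(1-7\theta_k)$. The Cauchy-Schwarz inequality then gives
\[
\sigma_k\le\Big(\sqrt{\rho_k/2}\,\sqrt{1-7\theta_k}+\sqrt{1/7}\,\sqrt{7\theta_k}\Big)^2\le\frac{\rho_k}2+\frac17.
\]
Iterating over $k$ and applying \eqref{sc} proves \eqref{rate}.
\end{IEEEproof}

The factor $\sigma_k$ is always below $9/14$, and it is at most the originally claimed $\rho_k$ whenever $\rho_k\ge2/7$. If $F$ itself is $\mu$-strongly convex, this covers every metric computed by \eqref{bbrule} that satisfies \eqref{hyp}. Indeed, $\|y_k\|_2\ge\mu\|s_k\|_2$ then gives $u_k^{\max}\le2/(m\mu)$, so $\rho_k\ge a_k\ge1/2$.

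The remaining results of this section are complements to Theorem \ref{main}. The next one gives bounds in terms of the starting gap, which is finite even when the starting residual is not.

\begin{thm}\label{gap}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(i)] Under the conditions of \eqref{rate}, for $K\ge1$,
\[
\E[\Delta(\tw^K)]\le\Big(1+\frac{3L_\Omega}{b\mu}\Big)\Big(\frac\rho2+\frac17\Big)^{K-1}\Delta(\tw^0).
\]
\item[(ii)] If \eqref{hyp} holds and $25(L/\mu)\theta_k\le\rho_k$, then $\Ek[\Delta(\tw^{k+1})]\le\rho_k\Delta(\tw^k)$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{appgap}.
\end{IEEEproof}

\subsection{Non-strongly convex functions}
Let $\mathcal W_*$ be the solution set of \eqref{prob}. The two lemmas also apply under the quadratic growth condition
\begin{equation}\label{qg}
\Delta(w)\ge\frac\nu2\,\mathrm{dist}(w,\mathcal W_*)^2\quad\text{for all }w,
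\end{equation}
where $\nu>0$.

\begin{thm}\label{thmqg}
Suppose that Assumptions \ref{a1} and \ref{a2} and \eqref{qg} hold, and $0\prec U_k\preceq I/L_\Omega$. Then
\[
\Ek\big[r(\tw^{k+1})^2\big]\le\bigg(\frac8{m\nu u_k^{\min}}+2\theta_k\Big(1+\frac{u_k^{\max}}{u_k^{\min}}\Big)\bigg)r(\tw^k)^2.
\]
\end{thm}

\begin{IEEEproof}
The martingale property gives
\[
\Ek[\delta_{t+1}^T(w_{t+1}-w_*)]=\Ek[\delta_t^T(w_t-w_*)]-\Ek[\delta_t^TUg_t].
\]
Summing this identity and using Lemma \ref{lemS} with $\Delta(w_{m+1})\ge0$, we get
\[
S\le\Delta(w_1)-\sum_{t=2}^m\Ek[\delta_t^TUg_t]\le\Delta(w_1)+\frac12mu_k^{\max}V+\frac12S,
\]
where the second step uses Young's inequality and \eqref{mono}. By convexity, $\Delta(w)\le r(w)\,\mathrm{dist}(w,\mathcal W_*)$, so \eqref{qg} implies $\Delta(w)\le2r(w)^2/\nu$. Thus $S\le4r(w_1)^2/\nu+mu_k^{\max}V$. The right side of \eqref{split} is at most $2S/(mu_k^{\min})+2V$, and \eqref{var} finishes the proof.
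\end{IEEEproof}

This factor is below one when $m$ is large and $\theta_ku_k^{\max}/u_k^{\min}$ is small. We do not claim convergence on the whole parameter range of \cite[Theorem 4]{ylds}, which treats this case.

\section{A counterexample}\label{counter}
The following least squares problem exhibits the stalling computed in \cite{fl}. In addition, it sends the gradient error into directions of low curvature, where the error causes a large objective gap.

Let $e_0,\ldots,e_N$ be the standard basis of $\mathbb{R}^{N+1}$, and let $h_1,\ldots,h_{2N}$ be the vectors $e_0\pm e_j$, $1\le j\le N$. Take
\begin{equation}\label{ex}
f_i(w)=\tfrac12(h_i^Tw)^2,\qquad R=0,\qquad b=1,\qquad \tw^0=e_0,\qquad U_0=\eta I,
\end{equation}
with uniform sampling and $0<\eta<1/16$. The Hessian of $F$ is $H=\mathrm{Diag}(1,1/N,\ldots,1/N)$. Hence $w_*=0$, $L=1$, $\mu=1/N$, $L_\Omega=2$ and $\theta_0=2\eta$.

\begin{thm}\label{false}
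Problem \eqref{ex} satisfies Assumptions \ref{a1}--\ref{a3}, and \eqref{hyp} holds at $k=0$ for all large $m$. As $m\to\infty$,
\[
\rho_0\to0,\qquad\text{whereas}\qquad
\frac{\E[\Delta(\tw^1)]}{\Delta(\tw^0)}\to\gamma:=\frac{N\eta}{2(1-\eta)}>0.
\]
In particular, \eqref{claim} is false.
\end{thm}

\begin{IEEEproof}
We have $\rho_0=(N/\eta+8\eta)/(m(1-16\eta))$, so only the last limit needs proof. If $h$ is the vector sampled at step $t+1$, then
\[
v_{t+1}=(I-\eta hh^T)v_t,\qquad \delta_{t+1}=\delta_t+\eta(hh^T-H)v_t.
\]
Since $\E[hh^T]=H$, $\|h\|_2^2=2$ and $\|h\|_{H^{-1}}^2=N+1$, it follows that
\begin{align*}
\E\|v_{t+1}\|_2^2&=\E\|v_t\|_2^2-2\eta(1-\eta)\,\E\|v_t\|_H^2,\\
\E\|\delta_{t+1}\|_{H^{-1}}^2&=\E\|\delta_t\|_{H^{-1}}^2+N\eta^2\,\E\|v_t\|_H^2.
\end{align*}
Using $H\succeq I/N$ and $\delta_1=0$, we obtain
\begin{equation}\label{exact}
\E\|v_t\|_2^2\le\Big(1-\frac{2\eta(1-\eta)}N\Big)^{t-1}\|v_1\|_2^2,\qquad
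\E\|\delta_t\|_{H^{-1}}^2=\gamma\big(\|v_1\|_2^2-\E\|v_t\|_2^2\big).
\end{equation}
Therefore
\[
2\E[\Delta(w_t)]=\E\|v_t+\delta_t\|_{H^{-1}}^2\to\gamma\|v_1\|_2^2=2\gamma\Delta(\tw^0).
\]
The average $\E[\Delta(\tw^1)]=\frac1m\sum_{t=1}^m\E[\Delta(w_{t+1})]$ has the same limit as $\E[\Delta(w_t)]$.
\end{IEEEproof}

For $\eta=1/20$ and $N=76$ we get $\gamma=2$, and $\gamma$ is unbounded in $N$. So \eqref{claim} cannot be repaired by using any other factor below one. More precisely, $\gamma\ge(L/\mu)\theta_0/4$, so some restriction on $(L/\mu)\theta_k$, as in Theorem \ref{gap}(ii), is unavoidable. Appendix \ref{appbb} shows that \eqref{claim} also fails for a metric computed by the BB rule, in a run where \eqref{hyp} holds in every loop.

Now let $N=1$. Then $r^2=2\Delta$, so the true contraction factor of $r^2$ tends to $\gamma\ge\theta_0/4$, while $\sigma_0\to\theta_0$. Thus $\sigma_k$ cannot be replaced by $\rho_k$ in Theorem \ref{main}, and its limit for long loops is sharp up to a factor of four.

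This case also locates the error in \cite{ylds}. After equation (17) there, $\E[(\bar w_{t+1}-w_*)^T\delta_t]$ is set to zero, where $\bar w_{t+1}$ is the exact proximal gradient step from $w_t$. Here $\bar w_{t+1}=(1-\eta)(v_t+\delta_t)$, and by \eqref{exact} that expectation tends to $\eta/2$.

Finally, strong convexity implies \eqref{qg} with $\nu=\mu$, so the example refutes \cite[Theorem 4]{ylds} as well.

\section{Conclusion}\label{concl}
The contraction of the objective gap stated for VM-mSRGBB in \cite{ylds} does not hold. For strongly convex problems, the method nevertheless converges linearly in expectation on the entire parameter range proposed there. One telescoping sum bounds the gradient error, and a second, for the tilted objective, bounds the rest of the subgradient. The original inequality is valid when the stepsize also satisfies $25(L/\mu)\theta_k\le\rho_k$.

\appendices
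\section{Proof of Theorem \ref{gap}}\label{appgap}
Write $\Delta_1=\Delta(w_1)$. Since $v_1=\nabla F(w_1)$ and $g_1-v_1\in\partial R(w_2)$,
\[
F(w_2)\le F(w_1)-v_1^TUg_1+\frac L2\|Ug_1\|_2^2,\qquad
R(w_2)\le R(w_1)-(g_1-v_1)^TUg_1.
\]
Adding these and using $Lu_k^{\max}\le1$ gives $\|g_1\|_U^2\le2\Delta_1$.

(i) By \eqref{var}, $V\le2L_\Omega\Delta_1/b$. From \eqref{split}, $a_k<1$ and the first inequality of \eqref{Sbound},
\[
\Ek\big[r(\tw^{k+1})^2\big]\le2\mu S+2V\le2\mu\Delta_1+3V\le2\mu\Big(1+\frac{3L_\Omega}{b\mu}\Big)\Delta_1.
\]
Use this for $k=0$, Theorem \ref{main} for $k\ge1$, and then \eqref{sc}.

(ii) Smoothness gives $c_t\le Lu_k^{\max}\Ek\|g_t\|_U^2$. By \eqref{var}, \eqref{mono} and the first inequality of \eqref{Sbound},
\[
V\le L\theta_k\sum_{t=1}^m\Ek\|g_t\|_U^2\le L\theta_k(2\Delta_1+S)\le\frac{\rho_k\mu}{25}\Big(3\Delta_1+\frac V{2\mu}\Big).
\]
As $\rho_k<1$, this yields $V\le\frac6{49}\rho_k\mu\Delta_1\le\frac18\rho_k\mu\Delta_1$, and then $S\le\frac98\Delta_1$. Since $a_k\le\rho_k$, \eqref{sc} and \eqref{split} give
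\[
2\mu\,\Ek[\Delta(\tw^{k+1})]\le\big(\sqrt{9/8}+\sqrt{1/8}\big)^2\rho_k\mu\Delta_1=2\mu\rho_k\Delta_1.
\]

\section{A counterexample with the BB metric}\label{appbb}
Add a third coordinate $\zeta$ to \eqref{ex} with $N=1$. For $m\ge2/\eta$ and $X>0$, put $\epsilon=2/(m\eta)$ and
\[
f_\pm(x,z,\zeta)=\frac12(x\pm z)^2+\frac\epsilon2\zeta^2,\qquad
R(x,z,\zeta)=\frac12\zeta^2+\frac X\eta|\zeta|,\qquad \tw^0=(1,0,X).
\]
Then $\mu=1$ and $L_\Omega=2$. The first proximal step sets $\zeta$ to zero, where it stays. The other two coordinates follow the recursion of Section \ref{counter}.

Consequently $s_1=(s,-X)$ and $y_1=(s,-\epsilon X)$, where $s\in\mathbb{R}^2$ takes finitely many values that do not depend on $X$. It follows that $2/m\le\alpha_1^1\le\eta$, and that $\alpha_1^1\to\eta$ as $X\to\infty$. Each number projected in \eqref{bbrule} is a convex combination of $\eta$ and either $1$ or $1/\epsilon$, and so is at least $\eta$. Hence $U_1=\alpha_1^1I$.

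For $k\ge2$ we have $s_k=y_k$. Either the metric is kept, or the same reasoning gives $U_k=(2/m)I$. For the latter metric $a_k=1/2$ and $\theta_k=4/m$, so \eqref{hyp} holds when $m$ is large.

Since $H=I$ on the first two coordinates, \eqref{exact} shows that the limit in Theorem \ref{false} is uniform over nonzero starting points $(x,z,0)$. Fix $m$ so large that \eqref{hyp} holds for the metrics $\eta I$ and $(2/m)I$, that $\rho_0<\gamma/2$, and that a loop with metric $\eta I$ multiplies the gap of every such point by more than $\gamma/2$ in expectation. The first two loops have finitely many sample paths. By continuity, for large $X$ we therefore have $\rho_1<\gamma/2<1$ on every path, and
\[
\mathbb{E}_1[\Delta(\tw^2)]\ge\frac\gamma2\,\Delta(\tw^1).
\]
Also $\E[\Delta(\tw^1)]>0$. Thus \eqref{hyp} holds in every loop, and \eqref{claim} fails at $k=1$.

\begin{thebibliography}{10}
\bibitem{xz} L. Xiao and T. Zhang, ``A proximal stochastic gradient method with progressive variance reduction,'' \emph{SIAM J. Optim.}, vol.~24, no.~4, pp.~2057--2075, 2014.
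\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{Proc. ICML}, 2017, arXiv:1703.00102.
\bibitem{fl} K. Fareed and A. Lodhi, ``Variance reduction note 9: The convergence of SARAH,'' arXiv:2612.12691, 2026.
\bibitem{dls} D. Driggs, J. Liang, and C.-B. Sch\"onlieb, ``On biased stochastic gradient estimation,'' arXiv:1906.01133, 2019.
\bibitem{cad} X. Cai, A. Alacaoglu, and J. Diakonikolas, ``Variance reduced Halpern iteration for finite-sum monotone inclusions,'' arXiv:2310.02987, 2023.
\bibitem{bb} J. Barzilai and J. M. Borwein, ``Two-point step size gradient methods,'' \emph{IMA J. Numer. Anal.}, vol.~8, no.~1, pp.~141--148, 1988.
\bibitem{park} Y. Park, S. Dhar, S. Boyd, and M. Shah, ``Variable metric proximal gradient method with diagonal Barzilai-Borwein stepsize,'' in \emph{Proc. ICASSP}, 2020.
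\bibitem{ylds} T. Yu, X.-W. Liu, Y.-H. Dai, and J. Sun, ``A variable metric mini-batch proximal stochastic recursive gradient algorithm with diagonal Barzilai-Borwein stepsize,'' arXiv:2010.00817, 2020.
\bibitem{nest} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{pv} P. P\'erez-Aros and E. Vilches, ``An enhanced Baillon-Haddad theorem for convex functions defined on convex sets,'' arXiv:1904.04885, 2019.
\end{thebibliography}
\end{document}
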